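# Sharp lower bounds on the iteration numbers of mixed cyclic–simultaneous methods for affine split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zong and Tang studied two algorithms which treat one family of constraints cyclically and the other simultaneously, and observed that they need fewer iterations than the fully simultaneous algorithm. We determine how large this gain can be for consistent problems with projections onto closed affine subspaces, equal weights and constant parameters. Suppose that the cyclic family has $m\geqslant3$ members and relaxation parameter $\theta$, and that both half-steps are under-relaxed. Count the iterations needed to reduce the error by a factor $\epsilon$ from every starting point. Up to constants depending only on $m$ and the relaxation parameters, the largest possible gain is
$$\Big(\log\frac1\epsilon\Big)^{\kappa},\qquad \kappa=\frac2\pi\arctan\Big(\frac{\theta}{2-\theta}\cot\frac\pi m\Big).$$
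This follows from a lower bound valid for every such problem and starting point, together with matching finite-dimensional examples. We also find the best-case complexity of the classical method of cyclic projections onto $m\geqslant3$ subspaces with Friedrichs number $c_F$. In particular, finite termination from every starting point takes at least of order $(1-c_F)^{-m/(m-2)}$ projections, and this order is attained.

**Keywords:** Split feasibility problem, cyclic iteration method, simultaneous iteration method, lower bound, Friedrichs number.

**2020 MSC:** 47J25, 65F10, 90C25, 41A25.

## 1. Introduction

Many inverse problems impose constraints both on an unknown and on its image under a linear map. Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$, the multiple-set split feasibility problem [3] asks for a point of
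$$\Omega=\Big\{x\in\bigcap_{i=1}^tC_i:\ Ax\in\bigcap_{j=1}^rQ_j\Big\}.\tag{1.1}$$
It is the split common fixed point problem of Censor and Segal [4] for metric projections.

To describe the algorithms, put
$$E_i=\alpha(I-P_{C_i}),\qquad F_j=\gamma A^*(I-P_{Q_j})A,\qquad \bar E=\frac1t\sum_{i=1}^tE_i,\qquad \bar F=\frac1r\sum_{j=1}^rF_j,$$
where $0<\alpha\leqslant1$, $\gamma>0$, and $\gamma\|A\|^2\leqslant a$ for a fixed $a\in(0,1]$. Let $[k]$ run cyclically through the relevant indices, with $[0]=1$. The cyclic algorithm [19] and the simultaneous algorithm [18] are
$$x_{k+1}=(I-E_{[k]})(I-F_{[k]})x_k,\tag{1.2}$$
$$x_{k+1}=(I-\bar E)(I-\bar F)x_k.\tag{1.3}$$
Zong and Tang [21, Algorithms 3.1 and 3.5] considered the mixed algorithms
$$x_{k+1}=(I-E_{[k]})(I-\bar F)x_k,\tag{1.4}$$
$$x_{k+1}=(I-\bar E)(I-F_{[k]})x_k,\tag{1.5}$$
the first of which comes from [18]. They studied weak convergence for demicontractive mappings, under conditions which for projections read $\alpha,a<1$. In their experiments, (1.4) and (1.5) took far fewer iterations than (1.3). This raises the question of how much can be gained by making one of the two half-steps cyclic.

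Most quantitative results concern the intersection of $m$ subspaces. Kayalar and Weinert [12] found the exact error of alternating projections for $m=2$. Reich and Zalas [15] found the exact error of simultaneous projections for all $m$, and compared the two methods in detail for $m=2$ in [16]. For $m\geqslant3$, upper bounds for the cyclic error in terms of the Friedrichs number $c_F$ were given in [1, 2, 7]. Those of [2, 7] show that $O(\log(1/\epsilon)/(1-c_F))$ projections always suffice when $m$ is fixed. Recent bounds for the Kaczmarz method are in [20].

Sun and Ye [17] showed that a cyclic method can be slower than its randomized version by a factor of order $m^2$, while [9] gives classes of problems on which its asymptotic rate is better. For Gibbs samplers, Gaitonde and Mossel [8] bounded the mixing time of the averaged method polynomially in terms of that of the cyclic one. To our knowledge, the best possible dependence of the cyclic iteration number on the accuracy has not been determined for any $m\geqslant 3$.

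We determine it here for affine constraints, and we do so for the mixed algorithms. Put
$$(m,\theta)=(t,\alpha)\ \text{ for (1.4)},\qquad (m,\theta)=(r,a)\ \text{ for (1.5)}.$$
Assume $m\geqslant3$, and let
$$\kappa=\kappa(m,\theta)=\frac2\pi\arctan\Big(\frac\theta{2-\theta}\cot\frac\pi m\Big),\qquad L=\log\frac1\epsilon\geqslant1.\tag{1.6}$$
Iteration numbers are taken in the worst case over the starting point, and $g$ denotes the gap of the problem (Definition 2.1). Our results are as follows, with constants depending only on $m$, $\alpha$ and $a$.

(i) Let $\alpha,a<1$. The simultaneous algorithm always needs of order $L/g$ iterations. Among the affine problems with $g\leqslant g_0\leqslant1$, the smallest iteration number of a mixed algorithm is of order $L+L^{1-\kappa}/g_0$. The largest possible gain over (1.3) is of order $L^\kappa$.

(ii) Among the systems of $m$ subspaces with $1-c_F\leqslant g_0\leqslant1$, the smallest iteration number of unrelaxed cyclic projections is of order
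$$\min\big\{L^{2/m}/g_0,\ g_0^{-m/(m-2)}\big\}.$$

Several ideas in the proofs have earlier sources. The numerical range of a product of projections lies in a Stolz domain, as shown by Delyon and Delyon [5]. Badea and Seifert [2] used this for upper bounds, and the union of these numerical ranges was found in [11]. We prove a resolvent estimate with the exact angle for the mixed algorithms, and turn it into a lower bound by the two-constants theorem. Fractional powers were used to construct Ritt operators by Lyubich [13] and Dungey [6]. Our examples combine this device with the truncated shift and sine vector familiar from Haagerup and de la Harpe [10], and with a dilation of Naimark type.

## 2. Preliminaries

We fix $t,r,\alpha,a$ and one of the algorithms (1.4), (1.5), with $m\geqslant3$. Put
$$\xi=e^{2\pi\mathrm i/m},\qquad \omega=\frac{\pi\kappa}2\in\Big(0,\frac\pi2\Big),\qquad b=\max\{\alpha,a\}.$$
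The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those denoted by $K,K_j,c_j$, depend only on $m$ and $\theta$. A subscript $b$ allows dependence on $b$ as well. Real spaces are complexified when necessary. Inner products are linear in the first variable, and $\operatorname{Im}M=(M-M^*)/(2\mathrm i)$.

**Definition 2.1.** An *affine problem* is a problem (1.1), together with a step size $\gamma$ as above, in which all $C_i$ and $Q_j$ are closed affine subspaces and $\emptyset\ne\Omega\ne H_1$. Its *proximity function* and its *gap* are
$$q(x)=\frac\alpha t\sum_{i=1}^t\operatorname{dist}^2(x,C_i)+\frac\gamma r\sum_{j=1}^r\operatorname{dist}^2(Ax,Q_j),\qquad g=\inf_{x\notin\Omega}\frac{q(x)}{\operatorname{dist}^2(x,\Omega)}.$$
For $0\leqslant\epsilon\leqslant1/e$, the *iteration number* $N(\epsilon)$ of the mixed algorithm is the least $n$ such that
$$\operatorname{dist}(x_n,\Omega)\leqslant\epsilon\operatorname{dist}(x_0,\Omega)\quad\text{for all }x_0\in H_1,$$
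or $\infty$ if there is none. The corresponding number for (1.3) is $N_{\rm sim}(\epsilon)$.

After translation by a solution, all the sets are linear subspaces. Then $E_i$ and $F_j$ are self-adjoint, vanish on $\Omega$, and satisfy $0\leqslant E_i\leqslant\alpha I$ and $0\leqslant F_j\leqslant aI$. We may therefore work in the invariant subspace $\Omega^\perp$. There $\operatorname{dist}(x,\Omega)=\|x\|$ and $q(x)=\langle(\bar E+\bar F)x,x\rangle$. In particular $g\leqslant2$.

**Lemma 2.2.** *Let $0\leqslant D_1,D_2\leqslant I$ be self-adjoint. Put $W=(I-D_2)(I-D_1)$ and $p(x)=\langle(D_1+D_2)x,x\rangle$. Then*

(i) $\|x\|^2-\|Wx\|^2\geqslant p(x)/3$;

(ii) $|\langle x-Wx,v\rangle|^2\leqslant(\|x\|^2-\|Wx\|^2)\,p(v)$;

(iii) *if $D_1,D_2\leqslant bI$ with $b<1$, then $\|W^n\|\geqslant e^{-np(x)/(1-b)}$ for every unit vector $x$.*

*Proof.* Put $y=(I-D_1)x$. Since $2D_j-D_j^2\geqslant D_j$, we have
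$$\|x\|^2-\|Wx\|^2\geqslant\langle D_1x,x\rangle+\langle D_2y,y\rangle.\tag{2.1}$$
Also $\langle D_2x,x\rangle\leqslant2\langle D_2y,y\rangle+2\|D_1x\|^2\leqslant2\langle D_2y,y\rangle+2\langle D_1x,x\rangle$. This gives (i). Part (ii) follows from $x-Wx=D_1x+D_2y$, the Cauchy–Schwarz inequality and (2.1).

For (iii), note that $W$ is similar to the positive operator $W'=(I-D_1)^{1/2}(I-D_2)(I-D_1)^{1/2}$. Its spectral radius is thus $\|W'\|$, so $\|W^n\|\geqslant\|W'\|^n$. Put $p_j=\langle D_jx,x\rangle$. Testing $W'$ on $(I-D_1)^{-1/2}x$ gives
$$\|W'\|\geqslant\frac{1-p_2}{1+p_1/(1-b)}\geqslant e^{-(p_1+p_2)/(1-b)}.\qquad\square$$

By (i) and (iii), if $b<1$, $g>0$ and $0<\epsilon\leqslant1/e$, then
$$(1-b)\frac Lg\leqslant N_{\rm sim}(\epsilon)\leqslant\Big\lceil\frac{6L}g\Big\rceil\leqslant\frac{8L}g.\tag{2.2}$$

**Lemma 2.3.** *Let $F$ be a Hilbert space valued function, holomorphic near the sector $\{\sigma e^{\mathrm i\vartheta}:0\leqslant\sigma\leqslant R,\ |\vartheta|\leqslant\omega\}$. Suppose that $\log\|F\|\leqslant a_1$ on the two radii and $\log\|F\|\leqslant a_2$ on the arc, where $a_1,a_2\geqslant0$. Then*
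$$\log\|F(\rho)\|\leqslant a_1+\frac4\pi\Big(\frac\rho R\Big)^{1/\kappa}a_2,\qquad0<\rho<R.$$

*Proof.* This is the two-constants theorem [14, Section 4.3] for the subharmonic function $\log\|F\|$. The map $z\mapsto(z/R)^{1/\kappa}$ takes the sector onto the right half of the unit disc, where the harmonic measure of the arc is $\frac4\pi\operatorname{Re}\arctan z$. □

Identify $\mathbb C^d$ with the polynomials of degree less than $d$ in $L^2$ of the unit circle, with normalized measure. Let $J$ be the compression of multiplication by $z$, so that $J^d=0$. For a bounded holomorphic function $f$ on the unit disc, the matrix $f(J)$ defined by the Taylor series is the compression of multiplication by $f$. The map $f\mapsto f(J)$ is an algebra homomorphism.

**Lemma 2.4.** *There is a unit vector $u\in\mathbb C^d$ such that, for all such $f$,*

(i) $\|f(J)\|\leqslant\varrho^{-d}\sup_{|z|<\varrho}|f(z)|$ *for* $0<\varrho\leqslant1$;

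(ii) *$\operatorname{Im}f\geqslant0$ implies $\operatorname{Im}f(J)\geqslant0$;*

(iii) *$|f(z)|\leqslant|1-z|^\kappa$ on the disc implies $\|f(J)u\|\leqslant(\pi/d)^\kappa$.*

*Proof.* Part (ii), and part (i) for $\varrho=1$, hold because $f(J)$ is a compression. The general case of (i) follows from $f(J)=D^{-1}f(\varrho J)D$, where $D=\operatorname{diag}(1,\varrho,\dots,\varrho^{d-1})$.

Let $u$ be the normalization of $\sum_{j=1}^d\sin\frac{\pi j}{d+1}\,z^{j-1}$. Then $\|(1-z)u\|=2\sin\frac\pi{2(d+1)}\leqslant\pi/d$. In case (iii), Jensen's inequality gives
$$\|f(J)u\|^2\leqslant\int|1-z|^{2\kappa}|u|^2\leqslant\|(1-z)u\|^{2\kappa}.\qquad\square$$

The last lemma is a form of Lyapunov's theorem.

**Lemma 2.5.** *Let $\Xi$ be a square matrix with $\operatorname{Im}\Xi\geqslant cI$, $c>0$. For every Hermitian $Y$, the equation $\operatorname{Im}(\Gamma\Xi)=Y$ has a unique Hermitian solution $\Gamma$. It satisfies $\|\Gamma\|\leqslant\|Y\|/c$, and $\Gamma\geqslant0$ if $Y\geqslant0$.*

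*Proof.* We have $\|e^{\mathrm is\Xi}\|\leqslant e^{-cs}$ for $s\geqslant0$. Put $\Gamma=2\int_0^\infty e^{-\mathrm is\Xi^*}Ye^{\mathrm is\Xi}\,ds$. Integrating the derivative of the integrand gives $\Gamma\Xi-\Xi^*\Gamma=2\mathrm iY$. The bound and the positivity are visible from the formula. Uniqueness holds because a surjective linear map of the space of Hermitian matrices to itself is injective. □

## 3. Lower bounds for the iterative algorithms (1.4) and (1.5)

After the reduction in Section 2, both mixed algorithms have the following form.

**Algorithm 3.1** (Mixed iteration in operator form)**.** Let $B,B_1,\dots,B_m$ be self-adjoint operators on a Hilbert space $H$, with $0\leqslant B\leqslant I$ and $0\leqslant B_i\leqslant\theta I$. Given $x_0\in H$, use one of the two rules
$$x_{k+1}=(I-B_{[k]})(I-B)x_k,\quad k\geqslant0,\tag{3.1}$$
$$x_{k+1}=(I-B)(I-B_{[k]})x_k,\quad k\geqslant0.\tag{3.2}$$

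For (1.4) we take $(B,B_i)=(\bar F,E_i)$, and for (1.5) we take $(B,B_i)=(\bar E,F_i)$. In agreement with Definition 2.1, put
$$q(x)=\langle Bx,x\rangle+\frac1m\sum_{i=1}^m\langle B_ix,x\rangle.$$

**Theorem 3.2.** *Let $m\geqslant3$, $0<\theta\leqslant1$ and $1\leqslant L\leqslant\infty$. If a sequence generated by Algorithm 3.1 satisfies $\|x_0\|=1$ and $\|x_n\|\leqslant e^{-L}$, then*
$$n\,q(x_0)\gtrsim\min\{n,L\}^{1-\kappa}.\tag{3.3}$$

*Proof.* On $H^m$, let $\mathbf B=\operatorname{diag}(B_1,\dots,B_m)$, let $B$ act coordinatewise, and let $\Sigma$ move the $i$th coordinate to position $i+1$ modulo $m$. Put $\mathbf W=(I-\mathbf B)(I-B)$ for (3.1) and $\mathbf W=(I-B)(I-\mathbf B)$ for (3.2). Let
$$\mathbf T=\Sigma\mathbf W,\qquad X_0=(x_0,0,\dots,0).$$
Then $\mathbf T^kX_0$ has $x_k$ in position $[k]$ and zeros elsewhere.

*Step 1: a resolvent estimate.* Put
$$\chi=\frac{2-\theta}\theta,\qquad\tau_0=\chi\tan\frac\pi m=\cot\omega,\qquad\ell(\lambda)=\tau_0|\operatorname{Im}\lambda|-\operatorname{Re}\lambda.$$
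We show that there are $K\geqslant1$ and $\lambda_0\in(0,1/2]$, depending only on $m$ and $\theta$, such that
$$\big(\ell(\lambda)-K|\lambda|^2\big)\|X\|\leqslant K\|(\mathbf T-wI)X\|,\qquad w=1-\lambda,\tag{3.4}$$
for all $X\in H^m$ and $|\lambda|\leqslant\lambda_0$.

The operator $G=\Sigma(I-B)$ is unitarily equivalent to $\bigoplus_{l=0}^{m-1}\xi^l(I-B)$. Hence it is normal, with spectrum in $\{s\xi^l:0\leqslant s\leqslant1,\ 0\leqslant l<m\}$. We first prove (3.4) for $\mathbf T_0=(I-\mathbf B)G$ in place of $\mathbf T$.

For real $\tau$ with $|\tau|\leqslant\tau_0$, define, for vectors or for scalars,
$$\Pi(Y,Z)=\|Y\|^2-\|Z\|^2-\chi\|Y-Z\|^2+2\tau\operatorname{Im}\langle Y,Z\rangle.$$
For arguments of norm at most $2$, this function is Lipschitz in $Z$ with a constant $K_1$. Since $\mathbf B$ is self-adjoint and $\mathbf B^2\leqslant\theta\mathbf B$,
$$\Pi(Y,(I-\mathbf B)Y)=2\langle\mathbf BY,Y\rangle-\frac2\theta\|\mathbf BY\|^2\geqslant0.\tag{3.5}$$

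Let $c_1=\min\{1,2\chi(1-\cos\frac{2\pi}m)\}$ and $K_2=(K_1+2\tau_0+2)/c_1$. Take $\lambda_0\leqslant1/2$ so small that $K_2\lambda_0\leqslant1$ and $8(\tau_0+1)\lambda_0\leqslant1$. Given $|\lambda|\leqslant\lambda_0$, choose $\tau$ with
$$|\tau|=(1-K_2|\lambda|)\tau_0,\qquad\tau\operatorname{Im}\lambda\leqslant0.$$
We claim that every $\nu$ in the spectrum of $G$ satisfies
$$\Pi(\nu,w)\leqslant-2\ell(\lambda)+2\tau_0K_2|\lambda|^2.\tag{3.6}$$

Suppose first that $\nu=se^{\mathrm i\vartheta}$ with $2\pi/m\leqslant|\vartheta|\leqslant\pi$. Then $\tau_0|\sin\vartheta|\leqslant\chi(1-\cos\vartheta)$, and therefore
$$\begin{aligned}\Pi(\nu,1)&=-(1-s^2)-\chi(1-s)^2-2s\big(\chi(1-\cos\vartheta)-\tau\sin\vartheta\big)\\&\leqslant-(1-s)-2sK_2|\lambda|\chi(1-\cos\vartheta)\leqslant-c_1K_2|\lambda|.\end{aligned}$$
The Lipschitz bound gives $\Pi(\nu,w)\leqslant-2(\tau_0+1)|\lambda|\leqslant-2\ell(\lambda)$.

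Suppose next that $\nu=s\in[0,1]$. Then
$$\Pi(s,w)\leqslant s^2-|w|^2-2s|\tau||\operatorname{Im}\lambda|.$$
The right side is convex in $s$. At $s=0$ it is at most $-1/4\leqslant-2\ell(\lambda)$. At $s=1$ it is at most
$$2\operatorname{Re}\lambda-2|\tau||\operatorname{Im}\lambda|\leqslant-2\ell(\lambda)+2\tau_0K_2|\lambda|^2.$$
This proves (3.6).

For a unit vector $X$, the spectral theorem shows that $\Pi(GX,wX)$ also obeys the bound (3.6). On the other hand, $\Pi(GX,\mathbf T_0X)\geqslant0$ by (3.5). Subtracting, we get
$$2\ell(\lambda)-2\tau_0K_2|\lambda|^2\leqslant K_1\|(\mathbf T_0-wI)X\|,$$
which gives (3.4) for $\mathbf T_0$.

For rule (3.1) we have $\mathbf T=\Sigma\mathbf T_0\Sigma^{-1}$, so (3.4) follows. For rule (3.2) we have $\mathbf T=G(I-\mathbf B)$. Put $Z=(I-\mathbf B)X$ and $f=(\mathbf T-wI)X$. Then
$$(\mathbf T_0-wI)Z=(I-\mathbf B)f,\qquad wX=GZ-f.$$
Thus $\|X\|\leqslant2\|Z\|+2\|f\|$, and the estimate for $\mathbf T_0$, applied to $Z$, gives (3.4) with a larger $K$.

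*Step 2: the sum of the iterates.* Note that $n\geqslant1$. Put $\Lambda=\min\{n,L\}$ and $Y=\sum_{k=0}^{n-1}\mathbf T^kX_0$. We prove that
$$\|Y\|\lesssim n\Lambda^{\kappa-1}.\tag{3.7}$$
Let
$$\eta=\min\Big\{\frac{\lambda_0}4,\frac1{16K}\Big\},\qquad R=\frac{\eta\Lambda}n,\qquad\rho=\frac R{2\Lambda^\kappa},$$
and consider the shifted sector
$$D=\{-\rho+\sigma e^{\mathrm i\vartheta}:0\leqslant\sigma\leqslant R,\ |\vartheta|\leqslant\omega\}.$$
For $\zeta\in D$, define
$$\lambda=\zeta+8K\zeta^2,\qquad w=1-\lambda,\qquad F(\zeta)=\sum_{k=0}^{n-1}w^{-k}\mathbf T^kX_0.$$
On $D$ we have $|\zeta|\leqslant2R\leqslant2\eta$, so $|\lambda|\leqslant2|\zeta|\leqslant4R\leqslant\lambda_0$. Hence $F$ is holomorphic near $D$, and $|w|^{-k}\leqslant e^{8Rn}\leqslant e^\Lambda$ for $0\leqslant k\leqslant n$. It follows that
$$\rho\|F(\zeta)\|\leqslant\rho ne^\Lambda\leqslant e^{2\Lambda},\tag{3.8}$$
$$\|(wI-\mathbf T)F(\zeta)\|=\|wX_0-w^{1-n}\mathbf T^nX_0\|\leqslant3.\tag{3.9}$$

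The real linear functional $\tau_0\operatorname{Im}\lambda-\operatorname{Re}\lambda$ takes the values $-1,0,1$ at $1,e^{\mathrm i\omega},e^{2\mathrm i\omega}$, respectively. So for $\zeta=-\rho+\sigma e^{\mathrm i\omega}$,
$$\ell(\lambda)\geqslant\rho+8K(\sigma^2-\rho^2).$$
By conjugation, the same holds on the other radius of $D$. Since $|\lambda|^2\leqslant8(\rho^2+\sigma^2)$ and $\rho\leqslant1/(32K)$, on both radii we obtain
$$\ell(\lambda)-K|\lambda|^2\geqslant\rho-16K\rho^2\geqslant\rho/2.$$
By (3.4) and (3.9), $\rho\|F\|\leqslant6K$ on the radii. We use (3.8) on the arc and apply Lemma 2.3 to $z\mapsto\rho F(z-\rho)$. Because $(\rho/R)^{1/\kappa}\leqslant1/\Lambda$, this gives
$$\log(\rho\|F(0)\|)\leqslant\log(6K)+\frac8\pi.$$
As $F(0)=Y$, estimate (3.7) follows.

*Step 3: comparison with the proximity function.* Let $\mathbf v=(x_0,\dots,x_0)$. Since $\Sigma\mathbf v=\mathbf v$ and $Y-\mathbf TY=X_0-\mathbf T^nX_0$,
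$$|\langle Y-\mathbf WY,\mathbf v\rangle|=|\langle Y-\mathbf TY,\mathbf v\rangle|=|\langle x_0-x_n,x_0\rangle|\geqslant\frac12.$$
Moreover,
$$\|Y\|^2-\|\mathbf WY\|^2=\|Y\|^2-\|\mathbf TY\|^2\leqslant2\|Y\|\,\|Y-\mathbf TY\|\leqslant4\|Y\|.$$
Finally, $\langle(B+\mathbf B)\mathbf v,\mathbf v\rangle=m\,q(x_0)$. Lemma 2.2 (ii) now gives
$$1\leqslant16m\,q(x_0)\|Y\|.$$
Together with (3.7), this proves (3.3). □

*Remark 3.3.* Step 3 with the trivial bound $\|Y\|\leqslant n$ gives only $n\,q(x_0)\gtrsim1$. All the dependence on the accuracy comes from Steps 1 and 2.

**Corollary 3.4.** *Let $m\geqslant3$ and $\alpha,a<1$. For every affine problem and $0<\epsilon\leqslant1/e$,*
$$N(\epsilon)\gtrsim_bL+\frac{L^{1-\kappa}}g,$$
*where the right side is infinite if $g=0$.*

*Proof.* Suppose that $n=N(\epsilon)$ is finite. On $\Omega^\perp$ we have $\|x_{k+1}\|\geqslant(1-b)^2\|x_k\|$, so $n\gtrsim_bL$. Theorem 3.2 then gives $n\,q(x_0)\gtrsim_bL^{1-\kappa}$ for every unit vector $x_0\in\Omega^\perp$. Take the infimum over $x_0$. □

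## 4. Extremal examples

In this section, we show that the bounds of Section 3 are attained. Both constructions start from a finite-dimensional complex Hilbert space $\mathcal H$, a unitary operator $U$ with $U^m=I$, and a subspace $S$. Put
$$S_i=U^{1-i}S\quad(1\leqslant i\leqslant m),\qquad T=U\big((1-\theta)I+\theta P_S\big).$$
Take $H_1=H_2=\mathcal H$, regarded as a real space, with $A=I$ and $\gamma=a$. For (1.4), let $C_i=S_i$ and $Q_j=\mathcal H$. For (1.5), let $Q_j=S_j$ and $C_i=\mathcal H$. In both cases the iteration is $x_{k+1}=U^{-k-1}TU^kx_k$, so
$$x_n=U^{-n}T^nx_0,\qquad q(x)=\frac\theta m\sum_{i=1}^m\operatorname{dist}^2(x,S_i).\tag{4.1}$$
If $T^n\to0$, then $\Omega=\{0\}$, and hence $g>0$. Since $\operatorname{dist}(x,S_i)=\operatorname{dist}(U^{i-1}x,S)$, we also have
$$q(x)\lesssim\operatorname{dist}^2(x,S)+\|Ux-x\|^2.\tag{4.2}$$

**Theorem 4.1.** *Let $m\geqslant3$ and $0<\theta\leqslant1$. For every integer $d\geqslant1$, there is an affine problem in $\mathbb R^{6d}$ such that $0<g\lesssim d^{-\kappa}$ and*
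$$N(\epsilon)\lesssim L+d^\kappa L^{1-\kappa}\qquad\text{for all }0<\epsilon\leqslant1/e.$$

*Proof.* We first choose a $d\times d$ matrix $M$ with the desired decay. We then construct $S$ so that $T$ acts as $M$ on an invariant subspace. A small parameter $\delta>0$, depending only on $m$ and $\theta$, will be fixed in Step 3. Until then, the constants in $O(\cdot)$ are independent of $\delta$. They never depend on $d$.

*Step 1: the matrix $M$.* On the unit disc, with principal branches, define
$$\psi(z)=\frac\delta{1+(1-z)^{-\kappa}},\qquad M=I-\psi(J).$$
Since $|\arg(1-z)^{\pm\kappa}|<\omega$, we have
$$|\psi|\leqslant\delta,\qquad|\arg\psi|\leqslant\omega,\qquad\frac\delta3|1-z|^\kappa\leqslant|\psi(z)|\leqslant\delta|1-z|^\kappa,\tag{4.3}$$
$$\mp\operatorname{Im}\frac{e^{\mp\mathrm i\omega}}{\psi(z)}\geqslant\frac{\sin\omega}\delta.\tag{4.4}$$
For $\delta\leqslant\cos\omega$, (4.3) implies $|1-\psi|^2\leqslant1-|\psi|\cos\omega$. Lemma 2.4 (i), with $\varrho=1-\sigma$, therefore gives
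$$\|M^n\|\leqslant\exp\Big(2d\sigma-\frac{\delta\cos\omega}6\,n\sigma^\kappa\Big),\qquad0<\sigma\leqslant\frac12.\tag{4.5}$$

*Step 2: a matrix equation.* For $l\in\{0,1,-1\}$, let
$$h_l(w)=\frac{w-\xi^l}{w-(1-\theta)\xi^l}.$$
We find positive semidefinite matrices $\Gamma_{\pm1}=O(\delta)$ such that, with $\Gamma_0=I$,
$$\Gamma_0h_0(M)+\Gamma_1h_1(M)+\Gamma_{-1}h_{-1}(M)=0.\tag{4.6}$$

A direct calculation gives
$$h_0(1-\psi)=-\frac\psi{\theta-\psi},\qquad\frac1{h_{\pm1}(1)}=1-\frac\theta2\pm\frac{\mathrm i\theta}2\cot\frac\pi m.$$
By (1.6), $h_{\pm1}(1)=\beta e^{\mp\mathrm i\omega}$ for some $\beta>0$. For small $\delta$, the functions
$$f_\pm=-\frac{h_0(1-\psi)}{h_{\pm1}(1-\psi)}$$
are holomorphic on the disc and satisfy, uniformly,
$$f_\pm=O(\delta),\qquad\frac1{f_\pm}=\frac{\theta\beta e^{\mp\mathrm i\omega}}\psi+O(1).$$
By (4.4), $\mp\operatorname{Im}(1/f_\pm)>0$ when $\delta$ is small. Thus $\pm\operatorname{Im}f_\pm>0$, and Lemma 2.4 (ii) gives
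$$\operatorname{Im}f_+(J)\geqslant0,\qquad\operatorname{Im}f_-(J)\leqslant0.\tag{4.7}$$

Put $\Xi=h_{-1}(M)h_1(M)^{-1}$. By Lemma 2.4 (i), $\Xi=e^{2\mathrm i\omega}I+O(\delta)$. So, for small $\delta$, both $\Xi$ and $-\Xi^{-1}$ have imaginary part at least $\frac12\sin(2\omega)I$. By Lemma 2.5 and (4.7), there is a matrix $\Gamma_{-1}\geqslant0$ of norm $O(\delta)$ with
$$\operatorname{Im}(\Gamma_{-1}\Xi)=\operatorname{Im}f_+(J).$$
Then
$$\Gamma_1=f_+(J)-\Gamma_{-1}\Xi\tag{4.8}$$
is Hermitian and has norm $O(\delta)$. Multiply (4.8) on the right by $-\Xi^{-1}$ and use $f_+(J)\Xi^{-1}=f_-(J)$. We obtain
$$\operatorname{Im}\big(\Gamma_1(-\Xi^{-1})\big)=-\operatorname{Im}f_-(J)\geqslant0.$$
Hence $\Gamma_1\geqslant0$, again by Lemma 2.5. Multiplying (4.8) on the right by $h_1(M)$ gives (4.6).

*Step 3: the subspace.* Let $\mathcal H=(\mathbb C^d)^3$, with blocks indexed by $l=0,1,-1$, and let $U=\operatorname{diag}(I,\xi I,\xi^{-1}I)$. Define $V,\Phi:\mathbb C^d\to\mathcal H$ by their blocks
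$$V_l=\Gamma_l^{1/2},\qquad\Phi_l=\theta\xi^l\,\Gamma_l^{1/2}\big(M-(1-\theta)\xi^lI\big)^{-1},$$
and let $S$ be the range of $V$. Equation (4.6) says that $V^*(V-\Phi)=0$. Hence $P_S\Phi=V$. The $l$th block of $T\Phi$ is then $\xi^l((1-\theta)\Phi_l+\theta V_l)=\Phi_lM$, so
$$T\Phi=\Phi M.\tag{4.9}$$

Both $V$ and $\Phi$ are within $O(\sqrt\delta)$ of the inclusion of the first block. Since $P_S=V(V^*V)^{-1}V^*$, it follows that
$$T=\operatorname{diag}\big(I,(1-\theta)\xi I,(1-\theta)\xi^{-1}I\big)+O(\sqrt\delta).$$
The map $\Psi(y_0,y_1,y_{-1})=\Phi y_0+(0,y_1,y_{-1})$ equals $I+O(\sqrt\delta)$. By (4.9),
$$\Psi^{-1}T\Psi=\begin{pmatrix}M&M'\\0&M''\end{pmatrix},\qquad M'=O(\sqrt\delta),\quad\|M''\|\leqslant1-\theta+O(\sqrt\delta).$$
We now fix $\delta$ so small that the earlier requirements hold, $\|\Psi-I\|\leqslant1/2$, and $\|M''\|\leqslant1-\theta/2$. Then
$$\|T^n\|\lesssim\sum_{k=0}^n\|M^k\|(1-\theta/2)^{n-k}.$$
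Choose $0<c_2\leqslant(\delta\cos\omega)/6$ with $e^{c_2}(1-\theta/2)<1$. Inserting (4.5) and summing a geometric series, we get
$$\|T^n\|\lesssim\exp(2d\sigma-c_2n\sigma^\kappa),\qquad0<\sigma\leqslant\frac12.$$
In particular, $T^n\to0$. Take $\sigma=\frac12\min\{1,L/d\}$, so that $2d\sigma\leqslant L$. By (4.1),
$$N(\epsilon)\lesssim L\sigma^{-\kappa}\lesssim L+d^\kappa L^{1-\kappa}.$$

*Step 4: the gap.* Let $u$ be the vector of Lemma 2.4, and put $x=\Phi u/\|\Phi u\|$. By (4.9), (4.3) and Lemma 2.4 (iii),
$$\|x-Tx\|\lesssim\|\psi(J)u\|\lesssim d^{-\kappa}.$$
From the definition of $T$,
$$\theta\operatorname{dist}^2(x,S)\leqslant\|x\|^2-\|Tx\|^2\leqslant2\|x-Tx\|,$$
$$\|Ux-x\|\leqslant\theta\operatorname{dist}(x,S)+\|x-Tx\|.$$
Now (4.2) gives $g\leqslant q(x)\lesssim d^{-\kappa}$. □

We can now compare the mixed algorithms with the simultaneous algorithm in the parameter range of [21].

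**Corollary 4.2.** *Let $m\geqslant3$, $\alpha,a<1$, $0<\epsilon\leqslant1/e$ and $0<g_0\leqslant1$. With the extrema taken over affine problems,*
$$\min_{g\leqslant g_0}N(\epsilon)\asymp_bL+\frac{L^{1-\kappa}}{g_0},\qquad\sup_{g>0}\frac{N_{\rm sim}(\epsilon)}{N(\epsilon)}\asymp_bL^\kappa.$$
*For each $g_0$, one problem attains the first order for all $\epsilon$. The second order is attained in dimension $O(L)$.*

*Proof.* The lower bound in the first relation is Corollary 3.4. For the upper bound, apply Theorem 4.1 with $d\asymp g_0^{-1/\kappa}$ large enough that $g\leqslant g_0$.

Corollary 3.4 and (2.2) give $N_{\rm sim}(\epsilon)/N(\epsilon)\lesssim_bL^\kappa$ whenever $g>0$. Conversely, take $d=\lceil L\rceil$ in Theorem 4.1. Then $N(\epsilon)\lesssim L$, whereas (2.2) gives $N_{\rm sim}(\epsilon)\gtrsim_bL^{1+\kappa}$. □

For $\theta=1$ we have $\kappa=1-2/m$, and the iteration may terminate. The next example shows that (3.3) is sharp also for $L=\infty$.

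**Theorem 4.3.** *Let $m\geqslant3$ and $\theta=1$. For every integer $d\geqslant1$, there is an affine problem in $\mathbb R^{2md}$ with $0<g\lesssim d^{-(1-2/m)}$ and $N(0)\leqslant d+1$.*

*Proof.* The Schwarz–Christoffel map
$$\varphi(z)=\frac{\int_0^z(1-s^m)^{-2/m}\,ds}{\int_0^1(1-s^m)^{-2/m}\,ds}$$
takes the unit disc conformally onto the interior of the regular polygon with vertices $1,\xi,\dots,\xi^{m-1}$, and extends to a homeomorphism of the closures. We have $\varphi(0)=0$ and $|1-\varphi(z)|\lesssim|1-z|^\kappa$. Near $z=1$ this inequality follows by integrating along the segment from $z$ to $1$, and elsewhere it follows from $|\varphi|\leqslant 1$.

Each boundary value of $\varphi$ lies on an edge of the polygon. So on the unit circle we can write $\varphi=\sum_{l=0}^{m-1}\xi^lp_l$, with continuous functions $p_l\geqslant0$ whose sum is $1$. Let $\Gamma_l$ be the compression to $\mathbb C^d$ of multiplication by $p_l$. Then
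$$\Gamma_l\geqslant0,\qquad\sum_l\Gamma_l=I,\qquad\sum_l\xi^l\Gamma_l=\varphi(J).$$

Take $\mathcal H=(\mathbb C^d)^m$ and $U=\operatorname{diag}(\xi^lI)_{l=0}^{m-1}$. Let $S$ be the range of the isometry $V$ with blocks $\Gamma_l^{1/2}$. Then $T=UVV^*$ and $V^*UV=\varphi(J)$. Since $\varphi(0)=0$,
$$T^{d+1}=UV\varphi(J)^dV^*=0.$$
Thus $N(0)\leqslant d+1$. With $u$ from Lemma 2.4, the unit vector $x=Vu$ lies in $S$ and satisfies
$$\|Ux-x\|^2=2\operatorname{Re}\langle(I-\varphi(J))u,u\rangle\lesssim d^{-\kappa}.$$
By (4.2), $g\lesssim d^{-\kappa}$. □

The classical method of cyclic projections onto closed subspaces $S_1,\dots,S_m$, not all equal, is (1.4) with $\alpha=1$, $C_i=S_i$ and $Q_j=H_2$. By [1, Proposition 3.7] and [15, Theorem 8], their Friedrichs number $c_F$ is determined by
$$\Big\|\frac1m\sum_{i=1}^mP_{S_i}-P_\Omega\Big\|=\frac{m-1}m\,c_F+\frac1m.$$
Equivalently, $g=\frac{m-1}m(1-c_F)$.

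**Corollary 4.4.** *Let $m\geqslant3$, $0\leqslant\epsilon\leqslant1/e$ and $0<g_0\leqslant1$. For the method of cyclic projections, the minimum over systems of $m$ closed subspaces satisfies*
$$\min_{1-c_F\leqslant g_0}N(\epsilon)\asymp\min\Big\{\frac{L^{2/m}}{g_0},\ g_0^{-m/(m-2)}\Big\},$$
*with constants depending only on $m$.*

*Proof.* If $n=N(\epsilon)$ is finite, Theorem 3.2 gives $ng_0\gtrsim\min\{n,L\}^{2/m}$. This means $n\gtrsim L^{2/m}/g_0$ when $n\geqslant L$, and $n\gtrsim g_0^{-m/(m-2)}$ when $n<L$.

For the upper bound, take $d\asymp g_0^{-1/\kappa}$ large enough that the examples of Theorems 4.1 and 4.3 have $1-c_F\leqslant g_0$. If $L\leqslant g_0^{-1/\kappa}$, then $L\leqslant L^{2/m}/g_0\leqslant g_0^{-1/\kappa}$, and Theorem 4.1 gives the result. Otherwise the minimum on the right is $g_0^{-1/\kappa}$, and Theorem 4.3 gives the result. □

*Remark 4.5.* Let $t=r\geqslant3$ and $\alpha=a<1$. The half-steps of the fully cyclic algorithm (1.2) form an instance of Algorithm 3.1 with $B=0$ and $m=2t$. The example of Theorem 4.1 applies to it with $Q_j=S_{2j-1}$ and $C_i=S_{2i}$. Hence Corollary 4.2 holds for (1.2) with the exponent $\kappa(2t,\alpha)$, which is strictly larger than the exponent $\kappa(t,\alpha)$ of both mixed algorithms.

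Table 1 lists the exponents for the parameters used in the experiments of [21].

Table 1: The exponent $\kappa$ for $\alpha=0.5$ and $a=0.9$, rounded to two decimals.

| Number of sets | Algorithm (1.4) | Algorithm (1.5) |
|---|---|---|
| $t=r=10$ | 0.51 | 0.76 |
| $t=r=30$ | 0.81 | 0.92 |

Those experiments use balls, boxes and a different stopping rule, and our constants depend on $m$. The table therefore does not predict the ratios reported there.

## 5. Conclusion

For affine split feasibility problems with at least three sets in the cyclic family, the under-relaxed mixed algorithms can outperform the simultaneous algorithm by a factor of order $(\log(1/\epsilon))^\kappa$, and by no more. The exponent depends only on the size and the relaxation parameter of the cyclic family, so the simultaneous half-step cannot improve it. The same method gives the best-case complexity of classical cyclic projections, including finite termination. The lower bound uses linearity and a fixed cyclic order. We have not determined the largest gain for general convex sets or for nonlinear demicontractive mappings.
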